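# Exact equilibria of large perturbed nonconvex multiobjective games and optimization over them

Claude

*Autonomous unpublished manuscript*

**Abstract:** An optimization problem constrained by a nonconvex game may be infeasible, because the game may have no pure equilibrium. We show that a second objective changes this for large randomly perturbed games. There are $N$ players with $s$ objectives each. Their strategy sets are fixed compact sets of fixed dimension, or are parametrized by such sets, and one player changes the first and second derivatives of any cost by at most $\lambda$. The objectives receive independent Laplace-type perturbations of size $\sigma$, which are linear in binary variables and nonsmooth in continuous ones. If $s\ge2$ and $\sigma\ge C\lambda\sqrt{N\log N}$, an exact pure weakly efficient equilibrium exists with probability $1-O(N(\lambda/\sigma)^s)$. The error term has optimal order, and the condition on $\sigma$ is optimal up to the logarithm. For $s=1$ the threshold is instead $\sigma\asymp\lambda N$. We then consider identically distributed followers with $s\ge 2$ and a fixed strategy set who interact through an average. For almost every exogenous shift of this average, the leader's problem converges to a deterministic single-level problem, for which we give a necessary optimality condition.

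**Keywords:** multiobjective game, generalized Nash equilibrium, nonconvexity, random perturbation, bilevel optimization.

**AMS Subject classification:** 90C26, 90C29, 91A06, 91A65.

## 1. Introduction

In many hierarchical problems a leader faces numerous followers, each with several criteria and a nonconvex set of choices. Electricity pricing for households that trade cost against comfort is a typical case [1]. When the followers interact, the leader optimizes over the weakly efficient equilibria of a multiobjective game. Guo [8] studied this problem for convex followers. El-yahyaoui and Lafhim [7] dropped convexity and proposed a single-level reformulation with optimality conditions.

Dropping convexity raises a prior question: does the leader have any feasible point? Remarks 2 and 4 of [7] infer this from conditions on one player at a time. Such conditions cannot suffice. Matching pennies, with each cost listed twice, satisfies them and has no pure equilibrium.

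Games with vector payoffs have mixed equilibria [17], and pure ones when they admit a potential [9]. For large scalar games, Schmeidler [16] obtained pure equilibria with a continuum of players, and Carmona and Podczeck [5] obtained them generically in anonymous differentiable games. The general results for finitely many nonconvex players give only *approximate* equilibria [3, 12, 13]. Closest to ours is the theorem of Azrieli and Shmaya [3]: in a game with a fixed number of actions, where one player changes another's cost by at most $\lambda$, there is a pure $O(\lambda\sqrt{N\log N})$-equilibrium. Approximate equilibria, however, are not feasible for the leader.

Our first goal is to show that two objectives give *exact* equilibria at this same scale. We assume compact strategy sets that are fixed or parametrized by fixed sets, influence at most $\lambda$, and independent perturbations of size $\sigma$; see $(\mathcal A_1)$–$(\mathcal A_3)$. We assume no convexity, potential, anonymity or aggregative structure. For fixed dimension and $N\to\infty$, Theorems 1 and 2 give the following picture.

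| Objectives | Equilibria exist with probability $\to1$ in every game if | They exist with probability $\to0$ in some games if |
|---|---|---|
| $s=1$ | $\sigma\gg\lambda N$ | $\lambda\le\sigma\ll\lambda N$ |
| $s\ge2$ | $\sigma\ge C\lambda\sqrt{N\log N}$ | $\lambda\le\sigma\ll\lambda\sqrt N$ |

Under the usual scaling $\lambda=O(1/N)$, a vanishing perturbation therefore suffices for two objectives, and does not suffice for one.

The proof fixes the strategies in rounds. If the costs can still change by $\delta$, a player lacks a safe strategy with probability $O((\delta/\sigma)^s)$. If the waiting players later choose independently and without bias, they change the costs by about $\lambda\sqrt{N(\delta/\sigma)^s}$, which is smaller than $\delta$ in our range. But their choices are biased, since they respond to what has happened meanwhile. The main device is to let some players with several safe strategies wait as well, and to use their freedom to cancel the bias exactly.

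Several ingredients are borrowed. The use of concentration comes from [3, 12], and rounding in stages is familiar from discrepancy theory [18]. Lemma 2 is a version of the isolation lemma [4, 15], proved by shifting the noise as in [11]. The noise of Lemma 1 resembles the dyadic construction in [6].

Our second goal is a single-level description of the leader's problem for symmetric aggregative games. Large-population approximations of convex scalar games were proposed for this purpose in [10]. Here the limit describes the exact pure equilibria of nonconvex followers.

Section 2 treats the perturbations. Section 3 proves the existence theorem and its sharpness. Section 4 gives the single-level problem and an optimality condition.

## 2. Preliminaries

We write $|\cdot|$ for the $\ell_1$-norm. Let $\Xi\subset[0,1]^m$ be nonempty and compact. For $u\in C(\Xi)^s$, let $\|u\|\in[0,\infty]$ be the largest of the Lipschitz constants of its components.

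**Definition 1.** For $u\in C(\Xi)^s$ and $\delta\ge0$, put
$$\Psi_\delta(u)=\Big\{a\in\Xi:\ \max_k\,(u_k(b)-u_k(a))\ge\delta|b-a|\ \text{ for all } b\in\Xi\Big\}.$$

Thus $\Psi_0(u)$ is the weakly efficient set. For a scalar function and $\delta>0$, the set $\Psi_\delta$ is empty or consists of the unique minimizer, which is then called *sharp*. Each $\Psi_\delta$ has a closed graph, $\Psi_\delta(u_k)\subset\Psi_\delta(u)$, and
$$\|u-u'\|\le\rho\le\delta\quad\Longrightarrow\quad\Psi_\delta(u)\subset\Psi_{\delta-\rho}(u').\tag{2.1}$$

**Definition 2.** Let $d_a(b)=|b-a|-|a|$ and $\kappa>0$. A random element $\theta$ of $C(\Xi)$ is *$\kappa$-diffuse* if
$$e^{-\kappa|\delta|}\,\mathbb P(\theta\in S)\le\mathbb P(\theta+\delta d_a\in S)\le e^{\kappa|\delta|}\,\mathbb P(\theta\in S)$$
for all $a\in\Xi$, $\delta\in\mathbb R$ and Borel sets $S\subset C(\Xi)$.

Adding a deterministic function preserves this property. To give an example, let $e_{j,l}(t)$ be the distance from $t$ to the complement of $(l2^{-j},(l+1)2^{-j})$. With independent variables $\zeta,\zeta_{j,l}$ of Laplace density $\frac12e^{-|t|}$, put
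$$W(t)=\zeta t+\sum_{j\ge0}(j+1)(j+2)\sum_{0\le l<2^j}\zeta_{j,l}\,e_{j,l}(t),\qquad t\in[0,1].$$

**Lemma 1.** *Let $W_1,\dots,W_m$ be independent copies of $W$ and let $\sigma>0$. Then $\theta(b)=\sigma\sum_iW_i(b_i)$ is $(2m/\sigma)$-diffuse on every $\Xi$, and $\mathbb E\max|\theta|\le Cm\sigma$ with an absolute constant $C$. On $\{0,1\}^m$ it is linear.*

*Proof.* The functions $e_{j,l}$ of one level have disjoint open supports and height $2^{-j-1}$, and $\mathbb E\max_l|\zeta_{j,l}|\le j+1$. This gives almost sure uniform convergence and the bound. All $e_{j,l}$ vanish at $0$ and $1$, which gives linearity.

For $\alpha\in[0,1]$, expand $t\mapsto|t-\alpha|-\alpha$ in the Faber–Schauder system $t,e_{j,l}$. All coefficients have modulus at most one, because the function is 1-Lipschitz. At each level at most one is nonzero, because the function is affine on both sides of $\alpha$. Since $\sum_j1/((j+1)(j+2))=1$, adding $\delta d_a$ to $\theta$ shifts the Laplace variables by a sequence of $\ell_1$-norm at most $2m|\delta|/\sigma$. Such a shift changes probabilities by a factor of at most $e^{2m|\delta|/\sigma}$. ∎

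**Lemma 2.** *A $\kappa$-diffuse function $g$ almost surely has a sharp minimizer $a(g)$. For every Borel set $B$, every $\delta>0$ and every deterministic $u\in C(\Xi)$,*
$$\mathbb P\big(\Psi_\delta(g)\ne\emptyset,\ a(g)\in B\big)\ge e^{-\kappa\delta}\,\mathbb P(a(g)\in B),\tag{2.2}$$
$$\mathbb P\big(a(g+u)\in B\big)\ge e^{-\kappa\|u\|}\,\mathbb P(a(g)\in B).\tag{2.3}$$
*In particular, $\mathbb P(\Psi_\delta(g)=\emptyset)\le\kappa\delta$. The law of $a(g)$ has support $\Xi$.*

*Proof.* Take increasing finite sets $\Xi_n$ with dense union in $\Xi$, and let $a_n$ minimize $g$ on $\Xi_n$, with ties broken in a fixed order. For $a\in\Xi_n$, consider the event
$$g(b)\ge g(a)+\delta|b-a|\quad\text{for all }b\in\Xi_n.$$
It says that $a$ minimizes $g-\delta d_a$ on $\Xi_n$, so its probability is at least $e^{-\kappa\delta}\mathbb P(a_n=a)$. These events are disjoint for distinct $a$.

Let $B$ be closed. If, for infinitely many $n$, such an event occurs with $a\in B$, then a cluster point lies in $B\cap\Psi_\delta(g)$. Hence
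$$\mathbb P\big(B\cap\Psi_\delta(g)\ne\emptyset\big)\ge e^{-\kappa\delta}\limsup_n\mathbb P(a_n\in B).$$
Taking $B=\Xi$ and $\delta\downarrow0$ proves the first assertion, and so $a_n\to a(g)$ almost surely. Applying the inequality to shrinking closed neighborhoods of $B$ gives (2.2) for closed sets. Inner regularity extends it to Borel sets. Then (2.3) follows from (2.1).

Finally, the minimizer of $g+\delta d_a$ tends to $a$ as $\delta\to\infty$. By diffuseness, $a(g)$ lies in each neighborhood of $a$ with positive probability. ∎

**Lemma 3.** *If $g_1,\dots,g_s$ are independent and $\kappa$-diffuse, then almost surely $\bigcup_{\delta>0}\Psi_\delta(g)$ is dense in $\Psi_0(g)$.*

*Proof.* Adding $\delta d_a$ to all components changes probabilities by a factor of at most $e^{s\kappa|\delta|}$. Hence $g^t=\max_k(g_k-t_k)$ is $s\kappa$-diffuse. Almost surely every $g^t$ with $t\in\mathbb Q^s$ has a sharp minimizer, and this point belongs to some $\Psi_\delta(g)$ with $\delta>0$.

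Fix $a_0$ in a countable dense subset of $\Xi$ and a rational $\rho>0$. Let
$$B=\{a\in\Xi:|a-a_0|\le\rho\},\qquad B'=\{b\in\Xi:|b-a_0|\ge2\rho\}.$$
It suffices to show that almost surely, if $B$ meets $\Psi_0(g)$, one of these minimizers lies outside $B'$. We may assume $B'\ne\emptyset$. Put
$$J(g)=\min_{a\in B}\max_{b\in B'}\min_k\,(g_k(a)-g_k(b)).$$
The function $\delta\mapsto J(g+\delta d_{a_0})$ is strictly decreasing. So the events $\{J(g+\delta d_{a_0})=0\}$, $0\le\delta\le1$, are disjoint, and each has probability at least $e^{-s\kappa}\mathbb P(J(g)=0)$. Thus $J(g)\ne0$ almost surely.

If $B$ meets $\Psi_0(g)$, then $J(g)\le0$, and hence $J(g)<0$. Let $a$ attain the outer minimum. For rational $t$ close to $g(a)$, the minimizer of $g^t$ lies outside $B'$. ∎

We also use McDiarmid's inequality [14]. If a function $G$ of $n$ independent variables changes by at most $\lambda$ when one variable changes, then
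$$\mathbb P(|G-\mathbb EG|\ge r)\le2\exp\big(-2r^2/(n\lambda^2)\big).\tag{2.4}$$

## 3. Existence of weakly efficient generalized Nash equilibria

Player $v\in\{1,\dots,N\}$ minimizes $f^v(y^v,y^{-v})\in\mathbb R^s$ over $y^v\in Y^v(y^{-v})$.

**Definition 3.** A profile $y$ is a *weakly efficient generalized Nash equilibrium* if each $y^v$ is feasible and weakly efficient given $y^{-v}$. It is *strict* if every feasible deviation increases at least one objective of the deviating player.

We make three assumptions.

$(\mathcal A_1)$ There are nonempty compact sets $\Xi^v\subset[0,1]^m$ and bijections $\Gamma^v(\cdot,y^{-v}):\Xi^v\to Y^v(y^{-v})$. For each $\xi\in\prod_v\Xi^v$, the system $y^v=\Gamma^v(\xi^v,y^{-v})$, $v=1,\dots,N$, has a unique solution $y(\xi)$.

In these coordinates, the costs that player $v$ faces at $\xi$ are
$$u^v(\xi):\ b\mapsto f^v\big(\Gamma^v(b,y^{-v}(\xi)),\,y^{-v}(\xi)\big).$$

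$(\mathcal A_2)$ We have $u^v(\xi)=c^v+h^v(\cdot,\xi)$ with $c^v\in C(\Xi^v)^s$. The function $h^v(b,\xi)$ and its first and second partial derivatives in $b$ are continuous on $[0,1]^m\times\prod_v\Xi^v$. Each of these derivatives changes by at most $\lambda>0$ when one block of $\xi$ is replaced.

$(\mathcal A_3)$ The costs are perturbed to $u^v(\xi)+\theta^v$, where the $Ns$ random functions $\theta^v_k\in C(\Xi^v)$ are independent and $\kappa$-diffuse.

Let $\mathcal H_{\rm weff}$ be the equilibrium set of the perturbed game. It consists of the points $y(\xi)$ with
$$\xi^v\in\Psi_0\big(u^v(\xi)+\theta^v\big),\qquad v=1,\dots,N.$$
Throughout this section,
$$\varepsilon=\kappa\lambda,\qquad \ell=m\log(2mN).$$

**Remark 1.** For fixed strategy sets, $\Gamma^v$ is the identity. A finite game with $m$ actions is covered by identifying the actions with unit vectors, and $\lambda$ can then be taken to be its Lipschitz constant in the sense of [3].

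For coupled constraints, let $Y^v(y^{-v})=\Xi^v+t^v(\bar y^{-v})$, where $\bar y^{-v}$ is the average of the other strategies and $t^v$ is $\frac12$-Lipschitz. The contraction principle in the norm $\sum_v|y^v|$ gives $(\mathcal A_1)$, and shows that one block of $\xi$ moves each $\bar y^{-v}$ by at most $2m/(N-1)$. If $f^v$ is a function of $(y^v,\bar y^{-v})$ with uniformly bounded derivatives up to order three, then $(\mathcal A_2)$ holds with $\lambda=O(1/N)$.

### 3.1. A stopping rule for one player

Let $s\ge2$. The next lemma shows how a choice among independent candidates can correct a distribution.

**Lemma 4.** *Let $a_1,\dots,a_s$ be independent with laws $r_1,\dots,r_s$. Let $\beta_k$ be measures whose densities with respect to $r_k/s$ all lie in one interval $[A,7A/6]$, $A>0$, and let $\rho$ be the sum of their masses. Then there is a random index $K$ with $\mathbb P(K=k,\ a_k\in\cdot)=\beta_k/\rho$ for all $k$.*

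*Proof.* Since $\rho\in[A,7A/6]$, we can write $\beta_k/\rho=(1+\chi_k)r_k/s$ with $|\chi_k|\le1/6$. The means $\bar\chi_k=\int\chi_k\,dr_k$ sum to zero. Put $\omega_k=(s\chi_k-\bar\chi_k)/(s-1)$. Then $|\omega_k|\le1/2$ and $\int\omega_k\,dr_k=\bar\chi_k$. Given $a_1,\dots,a_s$, choose $K=k$ with probability
$$\frac1s\Big(1+\omega_k(a_k)-\frac1s\sum_j\omega_j(a_j)\Big).$$
These numbers are nonnegative and sum to one. Averaging over $a_j$, $j\ne k$, gives
$$\frac1s\Big(1+\frac{s-1}s\,\omega_k(a_k)+\frac{\bar\chi_k}s\Big)=\frac{1+\chi_k(a_k)}s.\qquad∎$$

We now consider one player and omit the index $v$. Fix $0<\eta\le1/(20s^2)$ and put
$$\eta_t=2^{-t}\eta,\qquad\delta_t=\eta_t/\kappa,\qquad\pi_t=20s\,\eta_t^s\qquad(t=0,1,\dots).$$
A *forecast sequence* is a sequence $\hat u^t\in C(\Xi)^s$ with $\|\hat u^t-\hat u^{t-1}\|\le\delta_t$ for $t\ge1$.

Objective $k$ is *locked* at time $t$ if $\Psi_{\delta_t}(\hat u_k^t+\theta_k)$ is nonempty, and we then call its element $a_k$. By (2.1), a locked objective stays locked with the same $a_k$. By Lemma 2, each objective is unlocked at time $t$ with probability at most $\eta_t$. So the probability $w_t$ that none is locked satisfies $w_t\le\eta_t^s$.

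Let $r_k$ be the law of $a_k$ given that $k$ is locked at time $0$, and put $r=\frac1s\sum_kr_k$. We divide the probability space into three events.

- *Waiting:* no objective is locked at time $0$.
- *Reserve:* all objectives are locked at time $0$ and an independent coin shows heads. The coin is chosen so that this event has probability $\pi_0-w_0$. This is possible because $w_0\le\pi_0\le1/160\le1-s\eta$.
- *Opening:* the remaining event $O$, of probability $1-\pi_0$.

On $O$ the set $\Psi_{\delta_0}(\hat u^0+\theta)$ is nonempty. An *opening rule* is a measurable, possibly randomized, selection $\psi$ of this set on $O$. Its *final law* is
$$p=\mathbb P(O,\ \psi\in\cdot)+\pi_0r.\tag{3.1}$$

**Lemma 5.** *Fix $\hat u^0$ and an opening rule. There is a rule that uses $\theta$, private randomization and the forecasts to produce a time $\tau$ and a point $\xi\in\Xi$, with $\{\tau=0\}=O$ and $\xi=\psi$ on $O$, such that:*

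1. *Whether $\tau=t$, and the value of $\xi$ in that case, depend on no forecast after $\hat u^t$. Moreover $\xi\in\Psi_{\delta_\tau}(\hat u^\tau+\theta)$.*
2. *For every deterministic forecast sequence starting at $\hat u^0$ and every $t\ge1$,*
$$\mathbb P(\tau=t,\ \xi\in\cdot)=(\pi_{t-1}-\pi_t)\,r.$$

*Furthermore, some opening rule has final law $\frac1s\sum_k\mathbb P\big(a(\hat u_k^0+\theta_k)\in\cdot\big)$.*

*Proof.* Let $\bar q_k^t$ be the law of $a(\hat u_k^t+\theta_k)$, and let $q_k^t=\mathbb P(k\text{ is locked at }t,\ a_k\in\cdot)$. Lemma 2 gives
$$e^{-\eta_t}\bar q_k^t\le q_k^t\le\bar q_k^t,\qquad \bar q_k^t\le e^{\eta_t}\bar q_k^{t-1}.$$
In particular $\bar q_k^t\le e^\eta\bar q_k^0\le e^{2\eta}r_k$, and
$$0\le q_k^t-q_k^{t-1}\le(1-e^{-3\eta_t})\,\bar q_k^t\le4\eta_t\,r_k.\tag{3.2}$$

On the waiting event, stop as soon as some objective locks, and output $a_k$ for the least locked $k$. Let $\alpha_k^t$ be the subprobability law of the outputs produced in this way at time $t$ with index $k$. Put $\Delta_t=\pi_{t-1}-\pi_t\ge15s\,\eta_{t-1}^s$. All other objectives were unlocked at time $t-1$, so independence and (3.2) give
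$$\alpha_k^t\le\eta_{t-1}^{s-1}(q_k^t-q_k^{t-1})\le2\eta_{t-1}^s\,r_k\le\tfrac2{15}\,\Delta_t\,r_k/s.$$
Hence the measures $\beta_k^t=\Delta_tr_k/s-\alpha_k^t$ have densities in $[13\Delta_t/15,\Delta_t]$ with respect to $r_k/s$, and Lemma 4 applies to them. Their masses sum to $\rho_t=\Delta_t-(w_{t-1}-w_t)$, and $\sum_{t\ge1}\rho_t=\pi_0-w_0$.

This is the probability of the reserve event. Using an independent uniform variable, we divide that event into consecutive parts of probabilities $\rho_1,\rho_2,\dots$, and stop at time $t$ on the $t$th part. Conditionally on this part, $a_1,\dots,a_s$ are independent with laws $r_k$. We output $a_K$, with $K$ given by Lemma 4.

The total output at time $t$ has law $\sum_k(\alpha_k^t+\beta_k^t)=\Delta_tr$, which is (2). Every output at a time $t\ge1$ is a locked minimizer, and only $\hat u^0,\dots,\hat u^t$ were used, which is (1). The densities can be chosen jointly measurable in the point and the forecasts, as truncated limits of ratios over dyadic cubes. So the rule is measurable.

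For the last assertion, on the part of $O$ where some objective is unlocked, output $a_k$ for the least locked $k$. This produces measures $\alpha_k^0\le(s-1)\eta\,r_k$. Put
$$\beta_k^0=(\bar q_k^0-\pi_0r_k)/s-\alpha_k^0.$$
Since $e^{-\eta}r_k\le\bar q_k^0\le e^\eta r_k$, the densities of $\beta^0_k$ with respect to $r_k/s$ lie in $[1-s^2\eta-\pi_0,\,e^\eta]\subset[0.94,1.02]$. Their masses sum to the probability of the rest of $O$. There the $a_k$ are again independent with laws $r_k$, so Lemma 4 completes the opening rule. ∎

### 3.2. The existence theorem

The law in Lemma 5(2) does not depend on the later forecasts. We may therefore compute these forecasts from the choices already made.

**Proposition 1.** *Let $s\ge2$ and $0<\eta\le1/(20s^2)$. There are $\gamma,C>0$, depending only on $s$ and $\eta$, with the following property. Assume $(\mathcal A_1)$–$(\mathcal A_3)$ and $N\varepsilon^2\ell\le\gamma$. Suppose that each player has an initial forecast $\hat u^{v,0}$ and an opening rule with final law $p^v$, and that $p=\bigotimes_vp^v$ satisfies*
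$$\Big\|\int u^v\,dp-\hat u^{v,0}\Big\|\le\delta_0/8\quad\text{for all }v.\tag{3.3}$$
*Then there is a random profile $\xi$ with law $p$, defined jointly with the perturbations, such that $y(\xi)$ is a strict equilibrium with probability at least $1-CN\varepsilon^s$.*

*Proof.* **Step 1: construction.** Run the rules of Lemma 5 in parallel, with independent private randomization. Let $\mathcal F_t$ record the pairs $(\tau^v,\xi^v)$ of the players with $\tau^v\le t$, and let $n_t$ be the number of the remaining players. Let $\mathcal F_{-1}$ be trivial and $n_{-1}=N$.

Put $M^v_{-1}=\int u^v\,dp$. For $t\ge0$, let $M^v_t$ be the average of $u^v$ when the recorded coordinates are held fixed and each remaining coordinate $v'$ is drawn independently from $r^{v'}$. For $t\ge1$ define
$$\hat u^{v,t}=\begin{cases}M^v_{t-1}&\text{if }\|M^v_{t-1}-\hat u^{v,t-1}\|\le\delta_t,\\ \hat u^{v,t-1}&\text{otherwise.}\end{cases}$$
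These are forecast sequences for every outcome.

**Step 2: the law of the outcome.** A player's *private data* are its perturbation and its randomization. We claim that, given $\mathcal F_t$, the private data of the remaining players are independent. Each has its original law conditioned on the event that the rule does not stop by time $t$ when fed the realized forecasts.

This is clear for $t=0$. Given $\mathcal F_t$, the next forecasts are known, so each player's action in round $t+1$ is a function of its own private data. Conditioning on these actions preserves independence and gives the claim for $t+1$.

By Lemma 5(2), given $\mathcal F_t$, the remaining players stop in round $t+1$ independently with probability $1-\pi_{t+1}/\pi_t$, and their outputs are independent with laws $r^v$. These laws do not depend on the history. Hence the pairs $(\tau^v,\xi^v)$ are independent, $\xi$ has law $p$, the number $n_t$ is binomial with parameters $(N,\pi_t)$, and $M_t^v=\mathbb E[u^v(\xi)\mid\mathcal F_t]$.

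**Step 3: a sufficient event.** Put $j_t=\delta_t/\lambda=\eta_t/\varepsilon$. For small $\gamma$ we have $j_0>32$, so there is $T$ with $16<j_T\le32$. Suppose that $n_T=0$ and
$$\|u^v(\xi)-M^v_{t-1}\|\le\delta_t/4\quad\text{for all }v\text{ and }0\le t\le T.\tag{3.4}$$
Then $\|M^v_{t-1}-M^v_{t-2}\|\le3\delta_t/4$ for $1\le t\le T$. Using (3.3) at $t=1$, induction gives $\hat u^{v,t}=M^v_{t-1}$ for these $t$. Thus $\|u^v(\xi)-\hat u^{v,t}\|\le\delta_t/2$ for $0\le t\le T$. Since $\tau^v\le T$, Lemma 5(1) and (2.1) yield
$$\xi^v\in\Psi_{\delta_T/2}\big(u^v(\xi)+\theta^v\big)\quad\text{for all }v.$$
So $y(\xi)$ is a strict equilibrium.

**Step 4: its probability.** First, $\mathbb P(n_T>0)\le N\pi_T\le20s\,32^sN\varepsilon^s$.

Let $D$ be a component of $u^v(\xi)-M^v_{t-1}$. The term $c^v$ cancels, so $D$ is defined on the whole cube, with second partial derivatives bounded by $N\lambda$. Take the grid of mesh $1/(mN)$. Every point of the cube is within distance $1/N$ of it, so
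$$\|D\|\le\lambda+\max_i\max_{b\in\text{grid}}|\partial_iD(b)|.$$
As $j_t>16$, a violation of (3.4) at time $t$ forces one of these derivatives to exceed $\lambda j_t/8$ in modulus. Counting all players and objectives, there are $Nsm(mN+1)^m\le se^{2\ell}/2$ of them. The violation is impossible if $n_{t-1}\le j_t/8$. In general, (2.4) bounds its probability given $\mathcal F_{t-1}$ by
$$s\exp\big(2\ell-j_t^2/(32n_{t-1})\big).$$
Put
$$L=2\ell+(s+1)\log(1/\varepsilon),\qquad n_t^*=\max\{j_t/8,\ j_t^2/(32L)\}.$$
A violation at time $t$ with $n_{t-1}\le n_t^*$ has probability at most $s\varepsilon^{s+1}$. Since $T+1\le j_0\le1/\varepsilon$, these events contribute at most $s\varepsilon^s$ in total.

It remains to bound $\mathbb P(n_{t-1}>n_t^*)$. The identity $2\log(1/\varepsilon)=\log N+\log(1/(N\varepsilon^2))$ shows that $N\varepsilon^2L$ tends to zero uniformly as $\gamma\to0$. Choose $\gamma$ so that
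$$N\varepsilon^2L\le\min\{\eta^2/32,\ 1/(5120es)\}.$$
Then $n_0^*\ge N$. For $1\le t\le T$, the mean of $n_{t-1}$ is
$$\mu_t=20sN(2\varepsilon j_t)^s\le80sN\varepsilon^2j_t^2\le n_t^*/(2e),$$
where we used $2\varepsilon j_t\le1$ and $s\ge2$. With $i=\lfloor n_t^*\rfloor+1$,
$$\mathbb P(n_{t-1}\ge i)\le(e\mu_t/i)^i\le2e\mu_t\,2^{-i}\le40es\,2^sN\varepsilon^s\,j_t^s\,2^{-j_t/8}.$$
The $j_t$ form a geometric sequence, so $\sum_{t\le T}j_t^s2^{-j_t/8}$ is bounded in terms of $s$. This completes the proof. ∎

**Theorem 1.** *Assume $(\mathcal A_1)$–$(\mathcal A_3)$.*

1. *For each $s\ge2$ there are constants $\gamma_s,C_s>0$ such that, if $N\varepsilon^2m\log(2mN)\le\gamma_s$, the perturbed game has a strict equilibrium with probability at least $1-C_sN\varepsilon^s$.*
2. *If $s=1$, then $\mathbb P(\mathcal H_{\rm weff}=\emptyset)\le6N\varepsilon$.*

*Proof.* (1) Take $\eta=1/(20s^2)$. For a tuple $(p^v)$ of probability measures with product $p$, put
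$$\mathcal T^v(p)=\frac1s\sum_k\mathbb P\Big(a\Big(\int u_k^v\,dp+\theta_k^v\Big)\in\cdot\Big).$$
By $(\mathcal A_2)$, weak convergence of the $p^v$ implies convergence of $\int u^v\,dp$ in $\|\cdot\|$. By (2.3), this implies convergence of $\mathcal T^v(p)$ in total variation. The tuples form a weakly compact convex set, so $\mathcal T$ has a fixed point $p$ by the Schauder–Tychonoff theorem.

Put $\hat u^{v,0}=\int u^v\,dp$. The last assertion of Lemma 5 gives opening rules with final laws $p^v$, and Proposition 1 applies.

(2) We assign the coordinates one at a time, keeping the unassigned ones at fixed default values. Let $\xi$ be the current profile and $S$ the unassigned set. Call $v\in S$ *ready* if $\Psi_{\lambda|S|}(u^v(\xi)+\theta^v)\ne\emptyset$. Assign to the ready player of least index the element of this set. By (2.1), it stays optimal for every completion of the profile. If all players are assigned, we have an equilibrium.

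Suppose that the process halts with a given set $S$ of size $i\ge1$. The variant that never selects a member of $S$ then reaches the same profile, and it uses only the perturbations outside $S$. Given those, the members of $S$ fail to be ready independently, each with probability at most $\varepsilon i$. The failure probability is therefore at most
$$\sum_{i\ge1}\binom Ni(\varepsilon i)^i\le\sum_{i\ge1}(eN\varepsilon)^i.$$
This is at most $6N\varepsilon$ if $eN\varepsilon\le1/2$. Otherwise the assertion is trivial. ∎

For the perturbation of Lemma 1 we have $\varepsilon=2m\lambda/\sigma$, which gives the existence statements of the introduction.

### 3.3. Sharpness

**Theorem 2.** *Let $s\ge1$, let $N$ be even, and let $\varepsilon=\kappa\lambda\le1$. Put $\beta=1-\exp(-\frac N2(\varepsilon/4)^s)$. For each of the following statements there is a game with $m=1$ that satisfies it and $(\mathcal A_1)$–$(\mathcal A_3)$.*

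1. *$\mathbb P(\mathcal H_{\rm weff}=\emptyset)\ge\beta$.*
2. *All strategy sets equal $\{0,1\}$, and $\mathbb P(\mathcal H_{\rm weff}=\emptyset)\ge\beta^2$.*
3. *All strategy sets equal $\{0,1\}$ and, for $N$ sufficiently large, $\mathbb P(\mathcal H_{\rm weff}\ne\emptyset)\le700s/(\varepsilon\sqrt N)$.*

Part (1) shows that the order $N\varepsilon^s$ in Theorem 1 is optimal. Parts (2) and (3) give the last column of the table.

*Proof.* We use $\theta_k^v(b)=\zeta_k^vb/\kappa$ with independent Laplace variables. Before perturbation, all objectives of a player coincide. Call $v$ *critical* if $-\varepsilon<\zeta_k^v<0$ for all $k$. This has probability at least $(\varepsilon/4)^s$, so any $N/2$ players include a critical one with probability at least $\beta$.

(1) Divide the players into pairs $(v,v')$. Player $v$ has strategy set $\{0,1\}$ and cost $\lambda y^vy^{v'}$. Player $v'$ has cost zero, $\Xi^{v'}=\{0\}$ and feasible set $\{y^v\}$. A critical $v$ must choose $y^v=1-y^{v'}$, so no equilibrium exists.

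(2) Let $\chi^v\in\{0,1\}$ be the parity of $\sum_{v'\ne v}y^{v'}$. Half of the players have cost $\lambda y^v\chi^v$, and the others have cost $\lambda y^v(1-\chi^v)$. At an equilibrium, a critical player in the first half forces $\sum_vy^v$ to be odd. One in the second half forces it to be even.

(3) We adapt the game of [3, Section 4]. Let $N=2n$. By [3, Lemma 4.1], for large $n$ there is an $n\times n$ sign matrix $A$ such that, for every sign vector $x$, more than $n/3$ entries of $A^\top x$ exceed $\sqrt n/20$ in modulus.

Put $x_i=2y^i-1$ and $z_j=2y^{n+j}-1$. Player $i$ has cost $\frac\lambda4x_i(Az)_i$, and player $n+j$ has cost $-\frac\lambda4z_j(A^\top x)_j$. With $Z_v=\max_k|\zeta_k^v|$, weak efficiency implies
$$x_i(Az)_i\le2Z_i/\varepsilon,\qquad z_j(A^\top x)_j\ge-2Z_{n+j}/\varepsilon.$$
The second inequality gives $z_j(A^\top x)_j\ge|(A^\top x)_j|-4Z_{n+j}/\varepsilon$. Summing,
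$$\frac{n^{3/2}}{60}-\frac4\varepsilon\sum_jZ_{n+j}\le x^\top Az\le\frac2\varepsilon\sum_iZ_i.$$
An equilibrium thus requires $\sum_vZ_v\ge\varepsilon n^{3/2}/240$. Since $\mathbb E\sum_vZ_v\le2ns$, Markov's inequality gives the claim. ∎

## 4. The leader's problem with many followers

Let $X\subset\mathbb R^n$ be nonempty and compact. All followers have the same fixed strategy set $\Xi$ and $s\ge2$ objectives. Let $\phi:\Xi\to\mathbb R^d$ be continuous, let $z_0\in\mathbb R^d$ be an exogenous shift, and put
$$z(y)=z_0+\frac1N\sum_v\phi(y^v),\qquad z^{-v}=z_0+\frac1{N-1}\sum_{v'\ne v}\phi(y^{v'}).$$
Follower $v$ minimizes $f(x,y^v,z^{-v})+\theta^v(y^v)$. We assume the following.

$(\mathcal B_1)$ The map $f:\mathbb R^n\times\mathbb R^m\times\mathbb R^d\to\mathbb R^s$ is $C^3$, the leader's objective $F:X\times\mathbb R^d\to\mathbb R$ is continuous, and $Z=\operatorname{co}\phi(\Xi)$ has nonempty interior.

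$(\mathcal B_2)$ The perturbations $\theta^1,\theta^2,\dots$ are independent copies of a vector $\theta$ with independent $\kappa$-diffuse components.

The leader solves
$$\min_{x,y}\ F(x,z(y)):\quad x\in X,\ y\in\mathcal H_{\rm weff}(x).\tag{$P_N$}$$
The feasible set is compact. For each $x$, Theorem 1 applies with $\lambda=O(1/N)$. Hence $(P_N)$ has a solution with probability $1-O(N^{1-s})$.

### 4.1. Single-level reformulation

Write $u_{x,z}=f(x,\cdot,z)$ and define
$$\Lambda(x,z,\nu)=\mathbb E\max\{\langle\nu,\phi(a)\rangle:\ a\in\Psi_0(u_{x,z}+\theta)\}.$$
As a function of $\nu$, this is the support function of a compact convex set $\mathcal K(x,z)\subset Z$. It is the convexified Aumann integral [2] of the image under $\phi$ of one follower's weakly efficient set. Consider the deterministic problem
$$\min_{x,z}\ F(x,z):\quad x\in X,\ z-z_0\in\mathcal K(x,z).\tag{$Q$}$$
Let $\Omega$ be its feasible set, and let $\Omega^\circ$ be the subset where $z-z_0\in\operatorname{int}\mathcal K(x,z)$.

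**Proposition 2.** *Under $(\mathcal B_1)$ and $(\mathcal B_2)$, the function $\Lambda$ is continuous, every $\mathcal K(x,z)$ has nonempty interior, $\Omega$ is compact, and $\Omega^\circ\ne\emptyset$.*

*Proof.* Since $\Lambda$ is uniformly Lipschitz in $\nu$, we may fix $\nu$. For given $(x,z)$, let $\Phi_\rho(\theta)$ be the maximum of $\langle\nu,\phi\rangle$ over all sets $\Psi_0(u_{x',z'}+\theta)$ with $(x',z')$ within distance $\rho$ of $(x,z)$. The graph of $\Psi_0$ is closed, so
$$\mathbb E\,\Phi_\rho\downarrow\Lambda(x,z,\nu)\qquad(\rho\downarrow0).\tag{4.1}$$
This gives upper semicontinuity.

Define $\Lambda_\delta$ like $\Lambda$, with $\Psi_\delta$ in place of $\Psi_0$, and with the value $\min_\Xi\langle\nu,\phi\rangle$ for an empty set. Lemma 3 gives
$$\Lambda_\delta(x,z,\nu)\uparrow\Lambda(x,z,\nu)\qquad(\delta\downarrow0).\tag{4.2}$$
By (2.1), $\Lambda(x',z',\nu)\ge\Lambda_\delta(x,z,\nu)$ for $(x',z')$ near $(x,z)$. This gives lower semicontinuity. Compactness of $\Omega$ follows.

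Let $a_k$ minimize the $k$th component of $u_{x,z}+\theta$, and put $z^*(x,z)=\frac1s\sum_k\mathbb E\phi(a_k)$. For $\nu\ne0$,
$$\Lambda(x,z,\nu)\ge\mathbb E\max_k\langle\nu,\phi(a_k)\rangle>\langle\nu,z^*(x,z)\rangle.$$
Indeed, equality would make the independent variables $\langle\nu,\phi(a_1)\rangle$ and $\langle\nu,\phi(a_2)\rangle$ almost surely equal, and hence constant. This is impossible because $a_1$ has full support and $Z$ has interior. Thus $z^*(x,z)\in\operatorname{int}\mathcal K(x,z)$.

By (2.3), $z\mapsto z_0+z^*(x,z)$ is a continuous self-map of $z_0+Z$. A Brouwer fixed point gives an element of $\Omega^\circ$. ∎

**Theorem 3.** *Assume $(\mathcal B_1)$ and $(\mathcal B_2)$, and let $N\to\infty$.*

1. *For every open $U\supset\Omega$, with probability tending to one, all feasible points of $(P_N)$ satisfy $(x,z(y))\in U$.*
2. *For every $(x,z)\in\Omega^\circ$ and $\rho>0$, with probability tending to one, some $y\in\mathcal H_{\rm weff}(x)$ satisfies $|z(y)-z|\le\rho$.*
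3. *For Lebesgue-almost every $z_0$, the optimal value of $(P_N)$ converges in probability to that of $(Q)$. Moreover, for optimal $(x_N,y_N)$, the distance from $(x_N,z(y_N))$ to the solution set of $(Q)$ tends to zero in probability.*

*Proof.* (1) Let $(x,z)$ lie in the compact set $(X\times(z_0+Z))\setminus U$. Choose $\nu$ with $\langle\nu,z-z_0\rangle>\Lambda(x,z,\nu)$. By (4.1), there are $\rho,\alpha>0$ such that $\langle\nu,z'-z_0\rangle>\mathbb E\Phi_\rho+\alpha$ whenever $|z'-z|\le\rho$.

For large $N$, any feasible $(x',y)$ with $(x',z(y))$ within $\rho/2$ of $(x,z)$ satisfies
$$\mathbb E\Phi_\rho+\alpha<\langle\nu,z(y)-z_0\rangle\le\frac1N\sum_v\Phi_\rho(\theta^v),$$
because $z^{-v}-z(y)=O(1/N)$. By the law of large numbers, the probability that such a point exists tends to zero. A finite cover proves (1).

(2) Take the initial forecast $u_{x,z}$. For given $\eta$, let $\mathcal K_\eta$ be the set of the means $\int\phi\,dp$ of all final laws (3.1). It is convex because opening rules may be randomized. Selecting a maximizer of $\langle\nu,\phi\rangle$ measurably from $\Psi_{\delta_0}$, we see that its support function differs from $\Lambda_{\delta_0}(x,z,\cdot)$ by $O(\pi_0)$ on the unit sphere.

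These functions are uniformly Lipschitz, so by (4.2) they converge uniformly on the sphere to $\Lambda(x,z,\cdot)$ as $\eta\downarrow0$. For small $\eta$, therefore,
$$z-z_0\in\operatorname{int}\operatorname{cl}\mathcal K_\eta\subset\mathcal K_\eta.$$
Fix such an $\eta$, and give every follower an opening rule whose final law has $\phi$-mean $z-z_0$. Under the product law, $\mathbb E|z^{-v}-z|=O(N^{-1/2})$, so (3.3) holds for large $N$. Proposition 1 gives a profile with this law that is an equilibrium with probability tending to one. Its aggregate converges to $z$ in probability.

(3) We first show that $\min_\Omega F=\inf_{\Omega^\circ}F$ for almost every $z_0$. For rational $t$, consider the sets
$$A_t=\bigcup_{F(x,z)<t}\big(z-\mathcal K(x,z)\big),\qquad A_t^\circ=\bigcup_{F(x,z)<t}\big(z-\operatorname{int}\mathcal K(x,z)\big),$$
where $x$ ranges over $X$. They do not depend on $z_0$. If the two optimal values differ, then $z_0\in A_t\setminus A_t^\circ$ for some $t$.

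Each point of $A_t$ belongs to a convex set whose interior is nonempty and contained in $A_t^\circ$. It is therefore not a density point of the closed set $\mathbb R^d\setminus A_t^\circ$. By the Lebesgue density theorem, $A_t\setminus A_t^\circ$ is a null set.

For every other $z_0$, let $V$ be the common value. Part (1) with $U=\{F>V-\rho\}$, together with part (2), proves convergence of the optimal values. Finally, given $\rho>0$, compactness gives $\alpha>0$ such that $\Omega$ is covered by $\{F>V+\alpha\}$ and the open $\rho$-neighborhood of the solution set. Applying (1) to this union proves convergence of the solutions. ∎

### 4.2. Necessary optimality conditions

Scalarization introduces one weight vector for each follower [7, 8]. In the limit, a single vector in $\mathbb R^d$ describes the leader's optimal selection.

**Theorem 4.** *Assume $(\mathcal B_1)$ and $(\mathcal B_2)$. Let $(\bar x,\bar z)$ be a local minimizer of $(Q)$ that is not a local minimizer of $F$ on $X\times\mathbb R^d$. Then there is $\nu\ne0$ with*
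$$\langle\nu,\bar z-z_0\rangle=\Lambda(\bar x,\bar z,\nu).$$
*Almost surely, every sequence of feasible points of $(P_N)$ with $(x_N,z(y_N))\to(\bar x,\bar z)$ satisfies*
$$\frac1N\sum_v\Big(\max_{a\in\Psi_N^v}\langle\nu,\phi(a)\rangle-\langle\nu,\phi(y_N^v)\rangle\Big)\to0,$$
*where $\Psi_N^v$ is the set of weakly efficient replies of follower $v$ at $(x_N,y_N)$.*

*Proof.* If $\bar z-z_0$ were interior to $\mathcal K(\bar x,\bar z)$, continuity of $\Lambda$ would make all nearby points of $X\times\mathbb R^d$ feasible, contrary to the hypothesis. So it is a boundary point, and we take a supporting vector $\nu$.

Each summand is nonnegative. The average of the second terms tends to $\langle\nu,\bar z-z_0\rangle$. By the strong law of large numbers, almost surely the upper limit of the average of the first terms is at most $\mathbb E\Phi_\rho$ for every rational $\rho>0$. Now apply (4.1). ∎

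**Example 1.** Each follower decides whether to run an appliance, so $\Xi=\{0,1\}$ and $\phi(b)=b$. Its two costs are $b\,(D_k(x,z)+\zeta_k)$, $k=1,2$, with smooth $D_k$ and independent standard logistic $\zeta_k$. These perturbations are 1-diffuse.

Objective $k$ favors running with probability $P_k=1/(1+e^{D_k(x,z)})$. Running is forced when both objectives favor it, and is weakly efficient when at least one does. Thus $(Q)$ is the smooth program
$$\min_{x,z}\ F(x,z):\quad x\in X,\quad P_1P_2\le z-z_0\le P_1+P_2-P_1P_2.$$
For almost every $z_0$, it gives the limiting value and solutions of the problem with $N$ binary followers. No monotonicity of $D_k$ is needed.

## 5. Conclusions

Under $(\mathcal A_1)$–$(\mathcal A_3)$, a second objective lowers the size of the perturbation needed for exact pure equilibria from order $\lambda N$ to order $\lambda\sqrt N$, up to a logarithm. For symmetric aggregative games, this leads to a single-level limit of the leader's problem for almost every shift of the aggregate.

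Three questions remain open. The upper and lower bounds on the threshold differ by a factor $\sqrt{\log N}$. For continuous variables our proof needs nonsmooth perturbations, and we do not know whether linear ones suffice. Coupled constraints are covered only when they admit the parametrization in $(\mathcal A_1)$ and $(\mathcal A_2)$.
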